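# Self-Consuming Generative Models Grow Their Own Artifacts

Claude

*Autonomous unpublished manuscript*

## Abstract

Image generators trained on their own output develop periodic artifacts, which have been attributed to the amplification of an architectural fingerprint. We ask whether a fingerprint is needed. We study the fully synthetic Gaussian loop for a convolutional model that is exactly translation equivariant, has no upsampling, and can represent the real data perfectly. Our main conclusion is that *estimation error alone drives the normalized power spectrum to a random, sharply peaked equilibrium, and more synthetic data only postpones this outcome.* We identify the large-sample equilibrium in every dimension and solve it exactly for long one-dimensional signals. There, the partial autocorrelations are independent beta variables, and the line spectral frequencies form a $\beta=4$ random matrix ensemble. With a receptive field of radius $p$, almost all of the power ends up in a fraction $p^{-1/2+o(1)}$ of the frequencies, even if the real data are white noise.

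## 1 Introduction

### 1.1 Periodic artifacts have been blamed on the architecture

Alemohammad et al. [1] introduce Model Autophagy Disorder (MAD) with a picture of faces that become covered in cross-hatching as StyleGAN-2 is retrained on its own samples. They suggest that the loop reinforces a fingerprint of the generator, such as aliasing [2]. Their theory addresses a different symptom: a Gaussian model that is repeatedly refitted to its own samples loses all of its variance.

Variance collapse does not say what the samples look like once their contrast is restored. We therefore ask: **if a generator has no built-in periodicity, does autophagy create periodic artifacts anyway, and with what law?**

We answer by making one change to the Gaussian loop of [1]. The precision matrix must be a convolution with a finite receptive field.

### 1.2 Contributions

**Artifacts arise without a fingerprint.** The shape of the spectrum is an ergodic Markov chain. Its equilibrium depends on neither the real data nor the sampling bias, and it has an explicit nondegenerate limit as the sample size grows. For a model with $m$ parameters, the tallest peak typically exceeds the background by a factor of order at least $m$.

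**The artifacts are exactly solvable in one dimension.** The equilibrium is a product of beta laws, and its line spectral frequencies repel like the eigenvalues of a symplectic random matrix.

**Larger models develop sharper artifacts.** In one dimension, the frequencies that carry the power stand a factor $p^{1+o(1)}$ above a typical frequency.

Section 2 defines the loop and reviews related work. Section 3 treats all dimensions, and Section 4 gives the exact solution. Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 Self-consuming convolutional models

### 2.1 The autophagous process

An image is a real function on the torus $(\mathbb Z/L\mathbb Z)^d$, which has $M=L^d$ pixels. Let $\Omega$ be the grid of its $M$ Fourier frequencies. We write $\langle g\rangle$ for the average of $g$ over $\Omega$, and $\mathrm{GM}(g)=\exp\langle\log g\rangle$ for the geometric mean.

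The *receptive field* is a set $\Lambda=-\Lambda\subseteq\{-p,\dots,p\}^d$ that contains $0$ and at least one other point. Put $m=(|\Lambda|+1)/2$. Throughout, we assume that the image is large compared with the receptive field:
$$L>2dpm. \tag{1}$$
Let $V$ be the $m$-dimensional span of the functions $\cos(h\cdot\omega)$, $h\in\Lambda$, and let $\mathcal C=\{Q\in V:Q>0\text{ on }\Omega\}$. Each $Q\in\mathcal C$ defines a translation-invariant covariance $\Sigma(Q)$ with *power spectrum* $f=1/Q$. These are exactly the covariances whose inverse is a convolution supported on $\Lambda$. White noise corresponds to $Q\equiv1$.

**Definition.** The *fully synthetic convolutional loop* starts from any $\mu_0$ and $Q_0\in\mathcal C$. Generation $t$ draws $n+1$ independent images from $\mathcal N(\mu_{t-1},\lambda\Sigma(Q_{t-1}))$, where $\lambda\in(0,1]$ is the sampling bias. It computes their sample mean $\mu_t$ and unbiased sample covariance $S_t$, and fits
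$$Q_t=\arg\min_{Q\in\mathcal C}\ \operatorname{tr}\big(\Sigma(Q)^{-1}S_t\big)+\log\det\Sigma(Q). \tag{2}$$

This likelihood fit reproduces the empirical autocovariances at the lags in $\Lambda$. When $\lambda=1$, those autocovariances are martingales, and with exact statistics every model would reproduce itself forever.

### 2.2 Metrics for artifacts

To separate pattern from contrast, we study the **shape** $Q/\langle Q\rangle$. It lies in the bounded open polytope $\mathcal X=\{Q\in\mathcal C:\langle Q\rangle=1\}$. The fit (2) commutes with rescaling, so the shapes form a Markov chain whose law does not involve $\lambda$. We use three functions of the shape.

- **Spectral unevenness** is $\Phi=\log(\langle f\rangle/\mathrm{GM}(f))\ge0$. It vanishes only for white noise.
- **Peak height** is $\max f/\mathrm{GM}(f)$. A spectral peak at $\omega$ is an excess of the plane wave with frequency $\omega$.
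- **Correlation volume** is $R=\langle f^2\rangle/\langle f\rangle^2\in[1,M]$. By Parseval's identity, it is the sum of the squared autocorrelations over all lags.

### 2.3 Related work

Variance collapse for Gaussian loops is studied in [1, 3, 4]. Vats et al. [5] view image feedback loops as Markov chains and monitor their convergence experimentally. Khelifa et al. [6] characterize the limit of recursively trained diffusion models, where truncation of the sampler suppresses high frequencies.

The closest work is by Jangjoo, Marsili, and Roudi [7]. Using saddle-point expansions, they derive a diffusion approximation for closed-loop learning in exponential families and find that entropy is lost at a rate proportional to the number of parameters. Without real data or a prior, their formal stationary density is constant in the natural parameters. It is not normalizable, which they identify with collapse. The operator in our Appendix A is their diffusion for our model. We show that this measure becomes finite once scale is factored out, prove that it governs the discrete loop, and solve it.

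Stine and Shaman [8] showed that the first-order bias of an autoregressive fit pulls toward a particular model. This is a deterministic precursor of our random equilibrium. The Jacobian of the Levinson recursion is classical [9]. Sinclair and Yattselev [10] study uniformly random reciprocal polynomials of bounded Mahler measure, without the positivity constraint that arises here.

Corollary 5 relies on the matrix model of Killip and Nenciu [11]. For *rotation-invariant complex* coefficients of the same size as ours, the limiting spectral measure is known to be a Gaussian multiplicative chaos of dimension $1/2$ [12, 13]. Theorem 6 finds the same exponent for our real, asymmetric coefficients. Its proof averages out oscillating terms, in the spirit of [14].

## 3 The fully synthetic loop: Estimation error alone produces spectral peaks

### 3.1 Warm up: White noise does not stay white

**Proposition 1.** *Uniformly in $Q_{t-1}\in\mathcal C$, as $n\to\infty$,*
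$$\mathbb E[\Phi(Q_t)-\Phi(Q_{t-1})\mid Q_{t-1}]=\frac{m-R(Q_{t-1})}{nM}+O(n^{-3/2}).$$

White noise has $R=1<m$, so its spectrum is pushed away from flatness. A spectrum concentrated on a few frequencies has $R>m$ and is pushed back. The balance between these effects creates an equilibrium.

### 3.2 More synthetic data delays the equilibrium but does not flatten it

**Theorem 2.** *The set $\mathcal B=\{Q\in\mathcal C:\mathrm{GM}(Q)\le1\}$ has finite volume. Let $\nu$ be the law of the shape of a uniformly random point of $\mathcal B$, so that*
$$\nu(dQ)\propto\mathrm{GM}(Q)^{-m}\,dQ\quad\text{on }\mathcal X.$$

1. *For all sufficiently large $n$, the shape chain has a unique invariant law $\nu_n$. From every initial model, it converges to $\nu_n$ geometrically in total variation.*
2. *As $n\to\infty$, $\nu_n$ converges weakly to $\nu$.*
3. *Fix $Q_0$ and let $n\to\infty$. If $t/n\to\infty$, the shape at a uniformly random generation before $t$ converges in law to $\nu$. If $t/n\to0$ and $Q_0\equiv1$, the shape at generation $t$ converges in probability to that of white noise.*

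For large samples, then, $n$ sets only the speed of the process. The limit $\nu$ has positive density on all of $\mathcal X$, so the resulting pattern is random.

### 3.3 The equilibrium has tall peaks

**Proposition 3.** *In every dimension,*
$$\mathbb E_\nu[R]=m\qquad\text{and}\qquad\mathbb E_\nu\!\left[\frac{\mathrm{GM}(f)}{\max f}\right]\le\frac1m.$$
*In particular, for every $\delta\in(0,1)$, the peak height exceeds $\delta m$ with probability at least $1-\delta$.*

The first identity says that the mean correlation volume equals the number of parameters, whatever the geometry of the receptive field.

## 4 One-dimensional signals: The equilibrium is exactly solvable

Now let $d=1$ and $\Lambda=\{-p,\dots,p\}$, so that $m=p+1$. In the limit $L\to\infty$, averages are taken over the whole circle.

We recall the standard parametrization of autoregressive spectra [13, Ch. 1]. Given $\alpha_1,\dots,\alpha_p\in(-1,1)$, set $A_0=1$ and
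$$A_k(z)=A_{k-1}(z)-\alpha_kz^kA_{k-1}(1/z),\qquad f_k(\omega)=\frac{\prod_{j\le k}(1-\alpha_j^2)}{|A_k(e^{i\omega})|^2}. \tag{3}$$
Every positive cosine polynomial $Q$ of degree at most $p$ equals $c^2|A_p(e^{i\omega})|^2$ for a unique $c>0$ and $\alpha\in(-1,1)^p$. Moreover, $\mathrm{GM}(Q)=c^2$. The $\alpha_k$ are the *partial autocorrelations*, and $f_p$ is the spectrum normalized to have $\langle f_p\rangle=1$. For $k\le p$, the Fourier coefficients of $f_k$ and $f_p$ agree up to order $k$.

### 4.1 The partial autocorrelations become independent

**Theorem 4.** *As $L\to\infty$, the law $\nu$ converges in total variation to a law on cosine polynomials that are positive on the whole circle. Under this law, $\alpha_1,\dots,\alpha_p$ are independent, and the density of $\alpha_k$ on $(-1,1)$ is proportional to*
$$(1-\alpha^2)^k\quad(k\text{ odd}),\qquad(1-\alpha)^{k+1}(1+\alpha)^{k-1}\quad(k\text{ even}).$$

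The law of $\alpha_k$ does not depend on $p$. Enlarging the receptive field leaves the equilibrium law of the short-range correlations unchanged and adds finer structure.

### 4.2 The resonances repel like eigenvalues

For $p=2N-1$, the polynomial $A_p(z)+z^{p+1}A_p(1/z)$ has zeros $e^{\pm i\omega_1},\dots,e^{\pm i\omega_N}$. The $\omega_j$ form one of the two families of *line spectral frequencies* that encode resonances in speech coding.

**Corollary 5.** *Under the law of Theorem 4, the points $x_j=\cos\omega_j\in(-1,1)$ have joint density proportional to*
$$\prod_{i<j}|x_i-x_j|^4\prod_j(1-x_j^2).$$

This is a Jacobi ensemble with the symplectic exponent $\beta=4$, although the data and the model are real.

### 4.3 Larger receptive fields concentrate the power

**Theorem 6.** *Under the law of Theorem 4, for every $\varepsilon>0$, the following limits hold in probability as $p\to\infty$:*
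$$\Big\langle\mathbf 1\{p^{-1/2-\varepsilon}\le f_p\le p^{-1/2+\varepsilon}\}\Big\rangle\to1,\qquad\Big\langle f_p\,\mathbf 1\{p^{1/2-\varepsilon}\le f_p\le p^{1/2+\varepsilon}\}\Big\rangle\to1.$$

A typical frequency is therefore nearly silent. A set of frequencies of relative measure at most $p^{-1/2+\varepsilon}$ carries almost all of the power, while sets of measure $p^{-1/2-2\varepsilon}$ carry a vanishing share of it.

## 5 Discussion

Periodic artifacts in an autophagous loop are not by themselves evidence of a periodic defect in the generator. In our model, a finite receptive field and finite training sets suffice. The two explanations can be tested against each other. A fingerprint should put peaks at the same frequencies in independent runs, whereas the peaks found here have random locations.

Sampling bias affects only the contrast. For fixed $\lambda<1$, the expected power decays like $\lambda^t$, so it is negligible after the order $n$ generations that the pattern needs to form. For $\lambda=1$, the log power changes by only $O(1)$ in probability over that time, by (6) below. This agrees qualitatively with the report in [1] that biased sampling suppresses cross-hatching while destroying diversity.

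Our results concern Gaussian models in the fully synthetic loop. They do not establish the cause of the StyleGAN-2 artifacts. In Section 4, the limits are taken in the order $t$, $n$, $L$, $p$. Theorem 2 and Proposition 3 cover images, but the analogue of Theorem 6 for $d\ge2$ remains open.

## Appendix A: One generation of the loop

Since the shape does not depend on $\lambda$, we take $\lambda=1$. Constants in Appendices A and B may depend on $L$ and $\Lambda$, but not on $Q$ or on large $n$. Products of functions are pointwise, $u\cdot v=\sum_\omega u(\omega)v(\omega)$, and $|u|^2=u\cdot u$.

Let $Q=1/f$ be the current model and $Q'$ the next. In the Fourier basis, the diagonal of the sample covariance is $fG$, where $G$ is an even function whose values on distinct pairs $\{\omega,-\omega\}$ are independent. Their law is $\chi^2_{2n}/(2n)$ if $\omega\ne-\omega$, and $\chi^2_n/n$ otherwise. Thus $\xi=G-1$ is centered, and
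$$\mathbb E[(u\cdot\xi)(v\cdot\xi)]=\tfrac2n\,u\cdot v\qquad\text{for even }u,v.$$

Fix a basis $v_1,\dots,v_m$ of $V$ and write $Q=\sum_j\theta_jv_j$. Let $B$ be the $M\times m$ matrix with columns $fv_j$, and put $H=B^\top B$. Then $\Pi=BH^{-1}B^\top$ is the orthogonal projection onto $fV$. This space contains both $1$ and $f$.

By (2), the ratio $y=Q'/Q$ minimizes $\sum_\omega(yG-\log y)$ over positive $y\in fV$. The objective is strictly convex and has compact sublevel sets. The minimizer therefore exists, is unique, and satisfies
$$\Pi(1/y-G)=0. \tag{4}$$

**Lemma A.** *Let $F(Q)=\varphi(\log Q)$, where $\varphi:\mathbb R^\Omega\to\mathbb R$ is smooth with bounded derivatives of orders one to three. Uniformly in $Q\in\mathcal C$,*
$$\mathbb EF(Q')-F(Q)=n^{-1}\mathcal LF(Q)+O(n^{-3/2}),\qquad\mathcal LF=\operatorname{div}_\theta(H^{-1}\nabla_\theta F).$$

*Proof.* Put $u=y-1$ and $Y=\max_\omega\max(y,1/y)$. Pairing (4) with $y$, $1$, and $u$ gives
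$$\sum yG=M,\qquad\sum1/y=\sum G,\qquad\sum u^2/y=-u\cdot\xi.$$
The first two identities imply $Y\le M/\min G+\sum G$. The third implies $|u|\le Y|\xi|$. Every fixed positive or negative moment of $G(\omega)$ is bounded for large $n$. By Cauchy–Schwarz, for fixed $j$ and $k$,
$$\mathbb E[Y^k|\xi|^j]=O(n^{-j/2}). \tag{5}$$

Since $1/y=1-u+u^2/y$, equation (4) reads $u=-\Pi\xi+\Pi(u^2/y)$. Hence $u+\Pi\xi=O(Y^3|\xi|^2)$. Substituting this back gives
$$u=-\Pi\xi+\Pi\big((\Pi\xi)^2\big)+O(Y^4|\xi|^3).$$
With $\sigma(\omega)=\Pi_{\omega\omega}$, it follows that
$$\mathbb Eu=\tfrac2n\Pi\sigma+O(n^{-3/2}),\qquad\mathbb Euu^\top=\tfrac2n\Pi+O(n^{-3/2}).$$

Expand $\varphi(\log Q+\log(1+u))$ to second order in $u$. The coefficients are bounded uniformly in $Q$, and the remainder is $O(Y^3|u|^3)$. Since $u=B(\theta'-\theta)$, the coefficient of $1/n$ in the expectation is
$$2(H^{-1}B^\top\sigma)^\top\nabla F+\operatorname{tr}(H^{-1}\nabla^2F).$$
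Finally, $\partial_jH_{ab}=-2\sum_\omega v_jv_av_bf^3$ gives $\sum_j\partial_j(H^{-1})_{jk}=2(H^{-1}B^\top\sigma)_k$. The displayed coefficient is therefore $\mathcal LF$. ∎

**Proof of Proposition 1.** Write $\Phi=\log\langle f\rangle+\ell$, where $\ell=\langle\log Q\rangle$. Since $B\theta=1$, we have $\nabla\ell=B^\top1/M=H\theta/M$. Thus
$$H^{-1}\nabla\ell=\theta/M,\qquad\mathcal L\ell=m/M.$$

Pairing (4) with $f$ gives $\langle f'\rangle=\langle fG\rangle$. The ratio $\langle f'\rangle/\langle f\rangle$ therefore has mean $1$ and variance $2R/(nM)$. It is at least $1/Y$ and differs from $1$ by at most $|\xi|$. Taylor expansion and (5) give
$$\mathbb E\log\frac{\langle f'\rangle}{\langle f\rangle}=-\frac R{nM}+O(n^{-3/2}),\qquad\mathbb E\log^2\frac{\langle f'\rangle}{\langle f\rangle}=O(n^{-1}). \tag{6}$$
Adding Lemma A for $\ell$ proves the proposition. Lemma A also applies to $\Phi$, so $\mathcal L\Phi=(m-R)/M$. ∎

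## Appendix B: Proofs of Theorem 2 and Proposition 3

**Finite volume.** After multiplication by a monomial, a nonzero $Q\in V$ is a polynomial of total degree at most $2dp$ in the variables $e^{i\omega_j}$. By the Schwartz–Zippel lemma, it has at most $Z=2dpL^{d-1}$ zeros on $\Omega$. Assumption (1) says that $Zm<M$.

By compactness of $\overline{\mathcal X}$, there is $c>0$ such that every $Q\in\mathcal X$ has at most $Z$ values below $c$. Therefore
$$\mathrm{GM}(Q)^{-m}\le C\sum_\omega Q(\omega)^{-Zm/M}.$$
Each $Q(\omega)$ is a positive affine function on the bounded polytope $\mathcal X$, and $Zm/M<1$, so the right side is integrable. Integrating along rays shows that $\mathcal B$ has finite volume and gives the stated density of $\nu$.

**Ergodicity.** The bound $\Phi\ge M^{-1}\log(\max Q/\min Q)-\log M$ shows that $\Phi$ has compact sublevel sets in $\mathcal X$.

As $Q$ tends to a boundary point of $\mathcal X$, the probability vector $f/\sum f$ concentrates on at most $Z$ frequencies. By Cauchy–Schwarz, $\liminf R\ge M/Z>m$. So there is $\kappa>0$ such that $R\ge m+\kappa$ outside a compact set.

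The increment $\Delta=\Phi(Q')-\Phi(Q)$ satisfies $|\Delta|\le2\log Y\le2Y^2|\xi|$. For $0<a\le1$, Proposition 1 and (5) give
$$\mathbb Ee^{a\Delta}\le1+a\,\mathbb E\Delta+a^2\,\mathbb E[\Delta^2e^{|\Delta|}]\le1+\frac an\Big(\frac{m-R}M+Ca+Cn^{-1/2}\Big).$$
Fix $a$ small and put $W=e^{a\Phi}$. For all large $n$,
$$\mathbb EW(Q')\le(1-c/n)W(Q)+C/n. \tag{7}$$

The next shape is a fixed function of $fG$, whose density is positive and jointly continuous in its argument and in $Q$. As $Q$ ranges over a compact set, these densities have a common positive lower bound. The transition laws from any sublevel set of $W$ therefore dominate a common nonzero measure.

Harris's theorem [15] states that this minorization and the drift bound (7) imply a unique invariant law and geometric convergence to it. This proves part 1. Inequality (7) also gives $\nu_n(W)\le C/c$, so the laws $\nu_n$ are tight in $\mathcal X$.

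**Identification of the limit.** Extend $F\in C_c^\infty(\mathcal X)$ to a scale-invariant function on $\mathcal C$. Lemma A applies to it, because $x\mapsto e^x/\langle e^x\rangle$ is bounded and has bounded derivatives. Since $H^{-1}$ is positive definite and homogeneous of degree two, $\mathcal L$ induces a smooth elliptic operator on $\mathcal X$.

By stationarity, $\nu_n(\mathcal LF)=O(n^{-1/2})$. Every limit point $\nu_*$ thus satisfies
$$\nu_*(\mathcal LF)=0\qquad\text{for all }F\in C_c^\infty(\mathcal X). \tag{8}$$

The law $\nu$ also satisfies (8). To see this, take a nonzero $\chi\ge0$ in $C_c^\infty(\mathbb R)$. Integration by parts gives
$$\int_{\mathcal C}\chi(\ell)\,\mathcal LF\,d\theta=-\frac1M\int_{\mathcal C}\chi'(\ell)\,\theta^\top\nabla F\,d\theta=0,$$
since $F$ is scale invariant. Integrating along rays shows that the left side is a positive multiple of $\nu(\mathcal LF)$.

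Only one probability measure satisfies (8). Indeed, $\Phi$ has compact sublevel sets and $\mathcal L\Phi\le m/M$. The diffusion generated by $\mathcal L$ therefore never leaves $\mathcal X$, and its martingale problem is well posed. By Echeverría's theorem [16, Thm. 4.9.17], every probability solution of (8) is invariant for this diffusion. An elliptic diffusion on a connected domain has at most one invariant law. Hence $\nu_*=\nu$, which proves part 2.

**Time scale.** By (7), $\mathbb EW(Q_\tau)\le W(Q_0)+C/c$ for all $\tau$, so the time-averaged laws are tight. Summing Lemma A over generations gives
$$\frac1t\sum_{\tau<t}\mathbb E\,\mathcal LF(Q_\tau)=O(n/t)+O(n^{-1/2}).$$
If $t/n\to\infty$, every limit point satisfies (8) and so equals $\nu$. If $t/n\to0$ and $Q_0\equiv1$, Proposition 1 gives $\mathbb E\Phi(Q_t)=O(t/n)\to0$. This proves part 3. ∎

**Proof of Proposition 3.** The function $\Phi$ is $\nu_n$-integrable, so Proposition 1 gives $\nu_n(R)=m+O(n^{-1/2})$. Since $R$ is bounded and continuous, $\nu(R)=m$.

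Next let $Q$ be uniform on $\mathcal B$. Then $\mathrm{GM}(Q)$ is independent of the shape and has mean $m/(m+1)$. If $\min Q>\epsilon$, superadditivity of the geometric mean gives $\mathrm{GM}(Q-\epsilon)\le1-\epsilon$. The translation $Q\mapsto Q-\epsilon$ therefore maps $\{Q\in\mathcal B:\min Q>\epsilon\}$ into $(1-\epsilon)\mathcal B$. Thus $\mathbb P(\min Q>\epsilon)\le(1-\epsilon)^m$ for $0<\epsilon<1$. Integrating over $\epsilon$ gives
$$\frac m{m+1}\,\mathbb E\frac{\min Q}{\mathrm{GM}(Q)}=\mathbb E\min Q\le\frac1{m+1}.$$
Since $\min Q/\mathrm{GM}(Q)=\mathrm{GM}(f)/\max f$, the second claim follows. The last claim is Markov's inequality. ∎

## Appendix C: Proofs of Theorem 4 and Corollary 5

**The limit of long signals.** Write shapes as $Q=1+\sum_{h=1}^p\theta_h\cos h\omega$. Positivity on the grid implies $|\theta_h|\le2$, so all the polytopes $\mathcal X$ lie in a fixed cube.

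Let $D_L=\mathbf 1_{\mathcal X}\mathrm{GM}^{-m}$, and define $D_\infty$ in the same way using the whole circle. If $Q>0$ on the circle, then $D_L(Q)\to D_\infty(Q)$ by convergence of Riemann sums. If $Q$ is negative somewhere, both vanish for large $L$. The remaining $Q$ lie on the boundary of a convex set, which is null. It therefore suffices to bound $\int D_L^2$ uniformly, as this gives $D_L\to D_\infty$ in $L^1$.

Factor $|Q(\omega)|=c\prod_j|e^{i\omega}-r_je^{i\phi_j}|$, with at most $2p$ factors. We have
$$c\prod_j(1+r_j)\ge\max|Q|\ge1,\qquad|e^{i\phi}-r|\ge(1+r)|\sin(\phi/2)|.$$
Consequently,
$$|Q(\omega)|\ge\prod_j\big|\sin\big((\omega-\phi_j)/2\big)\big|.$$

At most $4p$ grid points are at distance less than $2\pi/L$ from some $\phi_j$. By comparison with the integral of $\log|\sin|$, the other points contribute at least $-2p\log2$ to $\langle\log Q\rangle$. Hence, on $\mathcal X$,
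$$D_L^2\le C_p\,(\min\nolimits_\Omega Q)^{-8pm/L}.$$

Each $Q(\omega)$ is affine in $\theta$ with constant term $1$. Either it exceeds $1/2$ on the cube, or its gradient is bounded below. In both cases, the integral of $|Q(\omega)|^{-1/2}$ over the cube is at most $C_p$. Therefore $\int_{\mathcal X}(\min_\Omega Q)^{-1/2}\le C_pL$. For large $L$, Hölder's inequality gives $\int D_L^2\le C_p(C_pL)^{16pm/L}$, which is bounded.

**The product law.** We pull Lebesgue measure back through
$$(c,\alpha)\longmapsto(c,A_p)\longmapsto cA_p\longmapsto c^2|A_p|^2.$$
Let $J_j$ be the matrix that reverses $j$ coordinates, and put
$$\delta_j(\alpha)=\det(I-\alpha J_j)=(1-\alpha)^{\lceil j/2\rceil}(1+\alpha)^{\lfloor j/2\rfloor}.$$

Step $k$ of (3) applies $I-\alpha_kJ_{k-1}$ to the coefficients of $z,\dots,z^{k-1}$ and appends the coefficient $-\alpha_k$. The first map thus has absolute Jacobian $\prod_k\delta_{k-1}(\alpha_k)$. The second has Jacobian $c^p$.

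The derivative of the third map is $cT_p$, where
$$T_kg=A_k(z)g(1/z)+A_k(1/z)g(z).$$
The operator $T_k$ maps polynomials of degree at most $k$ to the span of $1,z+z^{-1},\dots,z^k+z^{-k}$. Substituting (3) gives
$$T_kg=A_{k-1}(z)\tilde g(1/z)+A_{k-1}(1/z)\tilde g(z),\qquad\tilde g(z)=g(z)-\alpha_kz^kg(1/z).$$
The map $g\mapsto\tilde g$ has determinant $\delta_{k+1}(\alpha_k)$. The map applied to $\tilde g$ agrees with $T_{k-1}$ in degrees below $k$, and it sends $z^k$ to $z^k+z^{-k}$ plus terms of lower degree. Hence $\det T_k=\delta_{k+1}(\alpha_k)\det T_{k-1}$.

The full Jacobian is therefore proportional to
$$c^{2p+1}\prod_{k=1}^p\delta_{k-1}(\alpha_k)\,\delta_{k+1}(\alpha_k).$$
The constraint $\mathrm{GM}(Q)\le1$ is just $c\le1$. Integrating out $c$ gives the densities in Theorem 4. ∎

**Proof of Corollary 5.** Put $A_k^*(z)=z^kA_k(1/z)$, $D=\operatorname{diag}(1,z)$, and $C_k=\begin{pmatrix}1&-\alpha_k\\-\alpha_k&1\end{pmatrix}$. Recursion (3) becomes $(A_k,A_k^*)^\top=C_kD(A_{k-1},A_{k-1}^*)^\top$. Thus
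$$A_p+zA_p^*=(1,1)\,DC_pD\cdots C_1D\,(1,1)^\top.$$
All of these matrices are symmetric. Transposing shows that the polynomial is unchanged when the order of the $\alpha_k$ is reversed.

We use the following result [11, Thm. 2 and Eq. (2.9)]. Let $\mathrm B(s,t)$ have density proportional to $(1-x)^{s-1}(1+x)^{t-1}$. Run the recursion with independent coefficients $\gamma_0,\dots,\gamma_{2N-2}$, where
$$\gamma_k\sim\begin{cases}\mathrm B\big(\tfrac{2N-k-2}4\beta+a+1,\ \tfrac{2N-k-2}4\beta+b+1\big),&k\text{ even},\\[2pt]\mathrm B\big(\tfrac{2N-k-3}4\beta+a+b+2,\ \tfrac{2N-k-1}4\beta\big),&k\text{ odd}.\end{cases}$$
Then the resulting points $x_j$ have density proportional to $\prod_{i<j}|x_i-x_j|^\beta\prod_j(1-x_j)^a(1+x_j)^b$.

By Theorem 4, the reversed sequence $\gamma_k=\alpha_{p-k}$ has exactly these laws, with $\beta=4$ and $a=b=1$. ∎

## Appendix D: Proof of Theorem 6

Realize all $p$ on one infinite sequence of independent $\alpha_k$. For large $k$, their beta densities give
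$$\mathbb E\alpha_k=-\frac{\mathbf 1\{k\text{ even}\}}{k+1},\qquad\mathbb E\alpha_k^2=\frac1{2k}+O(k^{-2}),\qquad\mathbb E\frac{|\alpha_k|^3}{(1-|\alpha_k|)^2}=O(k^{-3/2}).$$
Let $I_\delta=\{\omega:\delta\le|\omega|\le\pi-\delta\}$.

**Lemma D.** *For $|s|<2$ and $\delta>0$, we have $\mathbb Ef_p(\omega)^s\le C_{s,\delta}\,p^{s(s-1)/2}$ for all $\omega\in I_\delta$.*

*Proof.* Put $z=e^{i\omega}$ and $b_k=z^{k+1}A_k(1/z)/A_k(z)$, so that $|b_k|=1$. Write $b=b_{k-1}$ and $\alpha=\alpha_k$. By (3),
$$P:=\frac{f_k}{f_{k-1}}=\frac{1-\alpha^2}{|1-\alpha b|^2},\qquad b_k=z\,\frac{b-\alpha}{1-\alpha b}=zb+O(|\alpha|).$$
Both $P$ and $1/P$ are at most $2/(1-|\alpha|)$. In particular, $\sup_\omega\mathbb Ef_k(\omega)^s<\infty$ for each fixed $k$.

Using this bound for $|\alpha|>1/2$ and Taylor's theorem otherwise,
$$P^s=1+2s\alpha\operatorname{Re}b+\alpha^2\big[s^2-s+(s^2+s)\operatorname{Re}(b^2)\big]+O\Big(\frac{|\alpha|^3}{(1-|\alpha|)^2}\Big).$$
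Let $\mathbb E_k$ average over $\alpha_k$, and put $\tau=s(s-1)/2$. Then
$$\mathbb E_kP^s=1+\frac{\tau+g_k(b)}k+O(k^{-3/2}),\qquad g_k(b)=\operatorname{Re}\Big[-s(1+(-1)^k)b+\frac{s^2+s}2b^2\Big]. \tag{9}$$

To remove the oscillating term $g_k$, define
$$h_k(b)=\operatorname{Re}\Big[-\frac{sb}{1-z}+\frac{s(-1)^kb}{1+z}+\frac{(s^2+s)b^2}{2(1-z^2)}\Big].$$
These functions are uniformly bounded and Lipschitz on $|b|=1$ for $\omega\in I_\delta$. They satisfy $g_k(b)+h_k(zb)=h_{k-1}(b)$. Also, $\mathbb E_k[P^sh_k(b_k)]=h_k(zb)+O(k^{-1/2})$.

For large $k$, the variable $U_k=f_k^s\,(1+h_k(b_k)/k)$ is within a factor of two of $f_k^s$, and
$$\mathbb E_kU_k=f_{k-1}^s\Big(1+\frac{\tau+h_{k-1}(b)}k+O(k^{-3/2})\Big)=U_{k-1}\Big(1+\frac\tau k+O(k^{-3/2})\Big).$$
The error bounds are deterministic. Iterating gives $\mathbb EU_p\le Cp^\tau$. ∎

**Away from the endpoints.** We may assume $\varepsilon<1$. Markov's inequality and Lemma D with $s=\pm\varepsilon$ give, uniformly on $I_\delta$,
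$$\mathbb P\big(f_p\notin[p^{-1/2-\varepsilon},p^{-1/2+\varepsilon}]\big)=O(p^{-\varepsilon^2/2}).$$
Similarly, the choices $s=1\pm\varepsilon$ give
$$\mathbb E\big[f_p\,\mathbf 1\{f_p\notin[p^{1/2-\varepsilon},p^{1/2+\varepsilon}]\}\big]=O(p^{-\varepsilon^2/2}).$$
Integrate both bounds over $I_\delta$. Letting $\delta\to0$ proves the first limit in the theorem. For the second, it remains to show that little power lies outside $I_\delta$.

**Near the endpoints.** For $k\le p$, the function $1/f_k$ is a trigonometric polynomial of degree at most $k$. Since $f_p$ and $f_k$ share their Fourier coefficients up to that order, $\langle f_p/f_k\rangle=1$. Therefore
$$\langle f_p\mathbf 1_{I_\delta^c}\rangle\le\sup_{I_\delta^c}f_k\qquad\text{for all }p\ge k. \tag{10}$$

By (3), $f_k(0)=\prod_{j\le k}(1+\alpha_j)/(1-\alpha_j)$. The value $f_k(\pi)$ is obtained by changing the signs of the odd-indexed $\alpha_j$, so it has the same law. Equation (9) with $s=1/2$ and $b=1$ gives
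$$\mathbb Ef_k(0)^{1/2}=\prod_{j\le k}\Big(1+\frac{1/4-\mathbf 1\{j\text{ even}\}}j+O(j^{-3/2})\Big)=O(k^{-1/4}).$$

Given $\eta>0$, choose $k$ so that both endpoint values are below $\eta$ with probability at least $1-\eta$. By continuity of $f_k$, we can then choose $\delta$ so that the right side of (10) is below $2\eta$ with probability at least $1-2\eta$. Letting $p\to\infty$ and then $\eta\to0$ proves the second limit. ∎
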